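# Using spliced slates to learn mixed logit models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed logit model each customer has one of $k$ hidden types, and picks an item from a slate with probability proportional to the weight that her type gives it. A learner offers slates out of $n$ items and sees one choice per customer. Chierichetti, Kumar and Tomkins learned uniform mixtures of two types and raised the problem of general mixtures. We determine when the choice probabilities of an arbitrary mixture can be learned to accuracy $\epsilon$ at a cost polynomial in $n$, $k$ and $1/\epsilon$. If accuracy is measured under a distribution over slates, polynomial time suffices for every distribution. If accuracy is required on every slate, the task is impossible: $n^{\Omega(\log n/\log\log n)}$ queries are needed when $k=1/\epsilon=n^2$. Polynomially many queries again suffice for every slate if the learner may list an item twice. Our algorithms assume no separation between types and no bounds on the weights.

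## 1 Introduction

The mixed multinomial logit is a standard model of choice in a heterogeneous population. With enough components it approximates any random utility model [14]. Two lines of work give provable guarantees for learning it. One seeks the parameters of the components [8, 15, 16]. The other asks only for the choice probabilities, but on all slates at once [6, 7]. Neither covers an arbitrary mixture with many components at polynomial cost:

(a) The results on parameters either treat two components or impose rank and conditioning assumptions on the components.

(b) The results on choice probabilities treat a single logit, or else a general random utility model, for which the algorithm makes exponentially many queries.

We ask whether every mixture of $k$ logits can be learned from $\mathrm{poly}(n,k,1/\epsilon)$ observed choices. The answer depends on how accuracy is measured. We give a polynomial time algorithm for any distribution over slates, and an unconditional superpolynomial lower bound for all slates. We also show that the lower bound disappears once a slate may contain two copies of an item.

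### 1.1 Definitions and Notations

A *slate* is a nonempty subset of $[n]=\{1,\dots,n\}$. A *$k$-mixture* consists of at most $k$ weight vectors $w_j\in\mathbb R_{>0}^n$ and positive mixing weights $\lambda_j$ that sum to one. Write $w_j(S)=\sum_{l\in S}w_j(l)$. A *query* to the slate $S$ returns an independent item $i\in S$ with probability
$$P(i\mid S)=\sum_j\lambda_j\frac{w_j(i)}{w_j(S)} .$$
The learner knows $n$ and $k$. A predictor $\hat P$ is *$\epsilon$-accurate on $S$* if $\hat P(\cdot\mid S)$ is within $\epsilon$ of $P(\cdot\mid S)$ in total variation (TV) distance. The predictor need not be a mixture.

In Section 3 we also allow *double listing*. A query may then list an item twice, and that item's weight counts twice in every component.

Throughout, $\epsilon,\delta\in(0,1)$ are rational, $\log$ has base 2, and $\tilde O$ hides powers of $\log(nk/(\epsilon\delta))$.

### 1.2 Examples

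Consider a retailer whose search engine produces slates. The retailer has a log of past slates, can run experiments, and wants to predict demand on future slates. Slates rarely repeat, and the items in a slate are strongly correlated. Some customer types may be nearly identical, and some may almost ignore most of the catalog. This calls for a guarantee that holds for every distribution of slates and every mixture.

If the retailer wants to optimize the slate, accuracy under the old distribution is not enough, and the predictor must be right everywhere. The retailer may also have richer experiments available. In logit models with multiplicative position effects [5], a display position that doubles an item's attraction acts exactly as a double listing.

Section 2 treats the first example, and Sections 3 and 4 treat the second. Table 1 summarizes the results. The proofs are in the appendix.

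| Accuracy required on | Ordinary slates | Double listing allowed |
|---|---|---|
| Most slates of an arbitrary distribution | Polynomial time (Theorem 1) | Polynomial time (Theorem 1) |
| Every slate | Superpolynomially many queries (Theorem 3) | Polynomially many queries (Theorem 2) |

*Table 1: The cost of learning a $k$-mixture, as a function of $n$, $k$ and $1/\epsilon$.*

### 1.3 Comparison to prior art

Chierichetti, Kumar and Tomkins [8] recover a uniform mixture of two logits from slates of size two and three. They leave unequal mixing weights and more components open. Tang [16] treats two components with a known mixing weight, under assumptions of identifiability and comparable choice probabilities. Oh and Shah [15] allow more components, but need rank and incoherence conditions and several comparisons from each customer. Sums of softmax functions have also been learned with queries in the form of attention heads [2, 10]. There the learner chooses real-valued inputs and seeks the parameters.

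The all-slates objective and the query model that we use are those of Chierichetti et al. [6], who learn a single logit with $O(n\log n/\epsilon^2)$ queries. For general random utility models, the algorithm of [7] makes exponentially many queries to slates of size about $\sqrt n$. A lower bound for that larger class would not answer our question, since its hard instances may need exponentially many components. Ours have $n^{1+o(1)}$.

Our proofs use several known techniques. Lee, Gilad-Bachrach and Caruana [11] work in the span of several mixtures that share their components, and bound the error by the $\ell_1$ norm of the coefficients instead of by a separation. We control errors in the same way. Tables indexed by prefixes and suffixes come from the learning of multiplicity automata [1]. Noise tolerant versions were developed for language models by Liu and Moitra [13] and by Golowich, Liu and Shetty [9]. From [9] we take the idea of solving one linear program for the coefficients at all positions. The determinant argument for Lemma 1 is the information gain bound for kernel bandits [17]. Hiding a correlation among a few coordinates is a familiar source of lower bounds for mixtures [4], and moment matching by duality is standard [18].

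The parts specific to this problem are the representation (1) with its width bound for unrestricted weights, the certificate of Section 3, and the polynomial inequality in Lemma 4.

## 2 Prediction for an arbitrary distribution of slates

The Spliced Slate Prediction (SSP) algorithm never tries to separate the components. It uses the fact that changing one part of a slate only reweights a fixed family of components.

Fix an item $i$ and let $U=[n]\setminus\{i\}$. For $A,C\subseteq U$ put $a_j(A)=w_j(A)/w_j(i)$ and
$$F(A+C)=\sum_j\frac{\lambda_j}{1+a_j(A)+a_j(C)},\qquad F(A)=F(A+\emptyset).$$
If $A$ and $C$ are disjoint, then $F(A+C)=P(i\mid A\cup C\cup\{i\})$. Otherwise it is the probability of choosing $i$ when the items of $A\cap C$ are listed twice.

Consider functions of a component $j$ and a number $u\in(0,1]$, with the inner product $\langle f,g\rangle=\sum_j\lambda_j\int_0^1f(j,u)g(j,u)\,du$. Let $\phi_A(j,u)=u^{a_j(A)}$. Then $\|\phi_A\|\le1$, $\phi_\emptyset=1$, and
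$$0\le\phi_A\le1,\qquad \phi_{A\cup C}=\phi_A\phi_C\ \text{ if }A\cap C=\emptyset,\qquad \langle\phi_A,\phi_C\rangle=F(A+C).\tag{1}$$
Thus the functions $C\mapsto F(A+C)$ are all mixtures of the same components $C\mapsto\phi_C(j,u)$, and only the weights $\phi_A$ depend on $A$. We will write the mixtures that arise from a new slate as combinations of mixtures that have already been measured.

For $0\le t\le n$ let $A_{\le t}=A\cap\{1,\dots,t\}$ and $A_{>t}=A\setminus A_{\le t}$. A *library* is a list $B^1,\dots,B^h$ of subsets of $U$. Fix $\rho\in(0,1)$.

**Definition 1.** A vector $v$ is *explained* by $v_1,\dots,v_h$ if $\|v-\sum_r\alpha_rv_r\|\le\rho$ for some $\alpha$ with $\|\alpha\|_2\le1$. A library *covers* $A$ if, for every $0\le t\le n$, the vector $\phi_{A_{\le t}}$ is explained by $(\phi_{B^r_{\le t}})_r$ and the vector $\phi_{A_{>t}}$ is explained by $(\phi_{B^r_{>t}})_r$.

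A library covers its own members, and enlarging it preserves coverage. The first lemma says that coverage can fail only a few times, whatever the weights are.

**Lemma 1.** *Let $L=\lceil\log(2/\rho)\rceil$. In any sequence of subsets of $U$, the number of sets that are not covered by their predecessors is at most*
$$Q(\rho)=20(n+1)\,kL^2\ln\!\big(20kL^2/\rho^2\big).$$

Next we describe the measurements. Let $m=b^2$ be an upper bound on the size of the library. For $t\in[n]$ define the *rows*
$$\mathcal R_t=\{B^r_{\le t-1}\cup X:\ r\le h,\ X\subseteq\{t\}\cap U\}.$$
They include every $B^r_{\le t}$. Each of our algorithms also chooses a family $\mathcal T_t$ of at most $2m$ *tests*, which are subsets of $U$.

The *table* holds empirical estimates $\hat F(C+T)$ for all $t$, $C\in\mathcal R_t$ and $T\in\mathcal T_t$, together with estimates $\hat F(B^r)$. Each entry uses $\lceil(b/\rho)^2\ln(20n^2m^2/\delta)\rceil$ fresh queries. The table is *accurate* if every entry is within $\rho/b$ of its true value.

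To predict $F(A)$ we solve a linear feasibility program $\mathrm{LP}(A)$ in the variables $\alpha_0,\dots,\alpha_n\in\mathbb R^h$. It requires $\sum_r\alpha_{0,r}=1$, $\|\alpha_t\|_1\le b$ for all $t$, and
$$\Big|\sum_r\alpha_{t-1,r}\,\hat F\big((B^r_{\le t-1}\cup(A\cap\{t\}))+T\big)-\sum_r\alpha_{t,r}\,\hat F\big(B^r_{\le t}+T\big)\Big|\le4\rho\tag{2}$$
for all $t\in[n]$ and $T\in\mathcal T_t$. The *value* of a solution is $\sum_r\alpha_{n,r}\hat F(B^r)$.

For the analysis, associate with a solution the vectors
$$\psi_t=\sum_r\alpha_{t,r}\phi_{B^r_{\le t}},\qquad z_t=\psi_{t-1}\phi_{A\cap\{t\}}-\psi_t .$$
The residual $z_t$ is the error made when item $t$ is absorbed. The next lemma shows that these errors only add up.

**Lemma 2.** *Suppose that the table is accurate.*

1. *If the library covers $A$, then $\mathrm{LP}(A)$ is feasible.*
2. *Every solution satisfies $|\langle z_t,\phi_T\rangle|\le6\rho$ for all $t\in[n]$ and $T\in\mathcal T_t$.*
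3. *The value of every solution is within $\rho+\sum_{t=1}^n|\langle z_t,\phi_{A_{>t}}\rangle|$ of $F(A)$.*

SSP uses the suffixes of the library as tests. Rows and tests are then disjoint, so every query is an ordinary slate, spliced from the beginning of one sampled slate and the end of another.

> **Algorithm 1: Spliced Slate Prediction (SSP)**
>
> **Inputs:** $n,k,\epsilon,\delta$ and independent slates from a distribution $\mathcal D$.
>
> **Outputs:** A predictor $\hat P$.
>
> **Algorithm:**
> 1. Let $m$ be the least power of 4 with $m\ge\frac{2n}{\epsilon}\big(Q(\rho)+\ln\frac{2n}{\delta}\big)$, where $b=\sqrt m$ and $\rho=\epsilon/(9n^2b)$.
> 2. Draw $S^1,\dots,S^m$ from $\mathcal D$.
> 3. For each item $i$, take the library $B^r=S^r\setminus\{i\}$ and the tests $\mathcal T_t=\{B^r_{>t}\}_r$, and fill the table.
> 4. To predict on $S$, solve $\mathrm{LP}(S\setminus\{i\})$ for each $i\in S$, using the table of $i$. Let $\hat p_i$ be the value of a solution, or 0 if there is none. Return a probability vector on $S$ closest to $\hat p$ in $\ell_1$.

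**Theorem 1 (SSP analysis).** *The following hold for every $k$-mixture.*

1. *SSP draws $\tilde O(n^2k/\epsilon)$ slates and makes $\tilde O(n^{14}k^4/\epsilon^6)$ queries. Training and each prediction take time polynomial in $n,k,1/\epsilon$ and $\log(1/\delta)$. Prediction makes no queries.*
2. *For every $\mathcal D$, with probability at least $1-\delta$,*
$$\Pr_{S\sim\mathcal D}\big[\hat P\text{ is not }\epsilon\text{-accurate on }S\big]\le\epsilon .$$
3. *Suppose instead that an adversary presents slates one at a time, and that the learner is told whenever its prediction was not $\epsilon$-accurate. Run SSP with those slates as its sample. With probability at least $1-\delta$ it makes at most $nQ(\rho)=\tilde O(n^2k)$ inaccurate predictions in total, within the query bound of part 1.*

The bounds do not depend on the smallest mixing weight, the distances between components, or the ratios between item weights. In part 2 all queries are fixed before any choice is observed. If the slates of $\mathcal D$ have at most $s$ items, the queries have at most $2s+2$.

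## 3 Repeated items and the Double Listing Certification (DLC) algorithm

SSP cannot tell when it is wrong. A residual $z_t$ may be nearly orthogonal to all the suffixes in the library and still correlate with the suffix of the new slate. A bound on $\|z_t\|$ would rule this out for all suffixes at once.

Double listing supplies such a bound. The residual $z_t$ is a combination of the vectors $\phi_C$ with $C\in\mathcal R_t$. If it is nearly orthogonal to these same vectors, it must be short. We therefore use the rows themselves as tests. Two rows may overlap, which is why an item may have to be listed twice.

> **Algorithm 2: Double Listing Certification (DLC)**
>
> **Inputs:** $n,k,\epsilon,\delta$ and a sequence of slates.
>
> **Outputs:** A prediction for each slate.
>
> **Algorithm:**
> 1. Let $m$ be the least power of 4 with $m\ge Q(\rho)$, where $b=\sqrt m$ and $\rho=\epsilon^2/(16n^4b)$.
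> 2. Give each item an empty library. Always use the tests $\mathcal T_t=\mathcal R_t$.
> 3. When a slate $S$ arrives, do the following for each $i\in S$.
>    - If $\mathrm{LP}(S\setminus\{i\})$ is infeasible, add $S\setminus\{i\}$ to the library of $i$ and fill the new entries of its table. Halt if the library would exceed $m$ sets.
>    - Let $\hat p_i$ be the value of a solution, or 0 if there is none.
> 4. Return a probability vector on $S$ closest to $\hat p$ in $\ell_1$.

**Theorem 2 (DLC analysis).** *DLC makes $\tilde O(n^{14}k^4/\epsilon^4)$ queries in total, with double listing, and takes polynomial time per slate. For every $k$-mixture, each of the following holds with probability at least $1-\delta$.*

1. *On an adaptively chosen sequence of slates of any length, DLC never halts and every prediction is $\epsilon$-accurate.*
2. *If all slates are presented repeatedly, then within $nQ(\rho)+1$ passes some pass changes no library. The tables then define a predictor of polynomial size that runs in polynomial time, makes no queries, and is $\epsilon$-accurate on every slate.*

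Part 1 is a guarantee of the "knows what it knows" type [12]. Part 2 is a bound on queries, since the passes take time $2^n\cdot\mathrm{poly}(n,k,1/\epsilon,\log(1/\delta))$.

## 4 A lower bound for ordinary slates

We now show that double listing cannot be removed from Theorem 2, even with unlimited computation.

**Theorem 3.** *Let $n$ be sufficiently large, $k=n^2$ and $\epsilon=n^{-2}$. Suppose that a learner makes at most $q$ adaptive queries to ordinary slates. Suppose also that, for every $k$-mixture with item weights in $[\frac12,\frac32]$, its output is $\epsilon$-accurate on every slate with probability at least $2/3$. Then*
$$q\ge n^{\log n/(50\log\log n)} .$$

The hard mixtures hide a set $J$ of $d$ items. Their choice probabilities are almost exactly uniform, except on small slates that contain all of $J$.

The difficulty is to keep the number of components small. The weights of the items in $J$ must vary between components, and this variation must not reveal $J$. We could mask it by making all the weights vary $d$-wise independently. That takes $n^{\Omega(d)}$ components, so the resulting lower bound would be only polynomial in $k$.

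Instead, we mask $J$ with components in which a *single* item deviates from weight 1. This works because ordinary slates are very poor at telling whether items deviate together or one at a time.

To make this precise, let $K=\{x\in\mathbb R^d:\|x\|_1\le1\}$. Let $K_r$ be the set of points of $K$ with at most $r$ nonzero coordinates, and write $x(T)=\sum_{l\in T}x_l$. Define
$$\mathcal G=\mathrm{span}\big(\{1\}\cup\{x_l\,x(T)^c:\ l\in T\subseteq[d],\ 0\le c\le N-1\}\big).$$
If $x$ is the deviation of the weights on $J$, then $\mathcal G$ contains the truncated power series of the choice probabilities of all ordinary slates.

**Lemma 3.** *Let $d,N\ge2$ and $R=(42dN^{18})^d$. There are points $x^j\in K$ and $y^j\in K_1$, at most $d2^dN$ in total, and numbers $\mu_j,\nu_j>0$ with $\sum_j\mu_j=\sum_j\nu_j=\frac12$, such that*
$$\sum_j\mu_j\,g(x^j)-\sum_j\nu_j\,g(y^j)=\frac1R\,\partial_1\partial_2\cdots\partial_d\,g(0)\qquad\text{for all }g\in\mathcal G .$$

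So mass can be moved from the single-item deviations $y^j$ to the points $x^j$, and the only effect on $\mathcal G$ is an interaction of all $d$ items.

## 5 Conclusions

Arbitrary mixtures of logits can be learned in polynomial time under any distribution of slates. They cannot be learned on all slates from polynomially many ordinary queries, but they can if an item may be listed twice.

The results have limits. Our predictors are not themselves mixtures, and we have not optimized their large exponents. Building the all-slates predictor of Theorem 2 takes exponential time. Theorem 3 concerns inverse polynomial accuracy and says nothing about constant $\epsilon$.

## References

[1] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 2000.

[2] S. Bhattamishra, K. Shah, M. Hahn and V. Kanade. Provably learning attention with queries. *ICML*, 2026.

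[3] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[4] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

[5] X. Chen, S. Dai, J. Lyu and Y. Zhou. Learning in position-aware multinomial logit bandits: from multiplicative to general position effects. arXiv:2605.17238, 2026.

[6] F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

[7] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

[8] F. Chierichetti, R. Kumar and A. Tomkins. Learning a mixture of two multinomial logits. *ICML*, 2018.

[9] N. Golowich, A. Liu and A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

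[10] S. Kim and I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.

[11] J. Lee, R. Gilad-Bachrach and R. Caruana. Using multiple samples to learn mixture models. *NIPS*, 2013.

[12] L. Li, M. Littman and T. Walsh. Knows what it knows: a framework for self-aware learning. *ICML*, 2008.

[13] A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.

[14] D. McFadden and K. Train. Mixed MNL models for discrete response. *J. Applied Econometrics*, 2000.

[15] S. Oh and D. Shah. Learning mixed multinomial logit model from ordinal data. *NIPS*, 2014.

[16] W. Tang. Learning an arbitrary mixture of two multinomial logits. arXiv:2007.00204, 2020.

[17] S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

[18] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

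## A Supplementary Material

We use two classical facts about polynomials, both found in [3].

**Müntz's distance formula.** For $a\ge0$ and distinct $c_1,\dots,c_p\ge0$, the distance in $L^2[0,1]$ from $u^a$ to the span of the functions $u^{c_r}$ is
$$\frac1{\sqrt{2a+1}}\prod_{r}\frac{|a-c_r|}{a+c_r+1}.$$

**Markov's derivative inequality.** A real polynomial $p$ of degree at most $N$ satisfies $\max|p'|\le(N^2/\ell)\max|p|$, where both maxima are over $[-\ell,\ell]$.

### A.1 Proof of Lemma 1

*Step 1: all the vectors $\phi_A$ are close to one small subspace.* For each $p=0,\dots,2L-1$ choose $L$ distinct exponents $c$ with $2c+1\in[2^p,2^{p+1})$. Consider Müntz's formula for these $2L^2$ exponents and any $a\ge0$. With $x=2a+1$ and $y=2c+1$, each factor of the product is $|x-y|/(x+y)\le1$.

If $x\ge4^L$, the leading factor is at most $2^{-L}$. Otherwise $L$ of the values $y$ lie in the same dyadic interval as $x$, and each contributes a factor of at most $1/3$. In both cases the distance is at most $2^{-L}$.

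Let $V$ be the space of functions $f(j,u)$ that lie in the span of these powers of $u$ for each $j$. Then $\dim V\le2kL^2$. Since $\sum_j\lambda_j=1$, every $\phi_A$ is within $2^{-L}\le\rho/2$ of $V$.

*Step 2: few vectors can be unexplained.* Let $v_1,\dots,v_p$, with $p\ge1$, be vectors of the form $\phi_A$, none of which is explained by its predecessors. Let $\Gamma$ be their Gram matrix. Then $\Gamma+\rho^2I$ is the Gram matrix of the vectors $(v_r,\rho e_r)$, where $e_r$ is a standard basis vector. The squared distance from the $r$-th of these to the span of the earlier ones is
$$\rho^2+\min_\alpha\Big(\big\|v_r-\sum_{r'<r}\alpha_{r'}v_{r'}\big\|^2+\rho^2\|\alpha\|_2^2\Big)\ge2\rho^2 .$$
Indeed, the first term in the minimum exceeds $\rho^2$ when $\|\alpha\|_2\le1$, and the second does otherwise. A Gram determinant is the product of these squared distances, so $\det(I+\Gamma/\rho^2)\ge2^p$.

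This determinant also equals $\det(I+\rho^{-2}\sum_rv_rv_r^\top)$, computed on the span of $V$ and the $v_r$. Split that space into $V$ and its orthogonal complement. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks.

The block on $V$ has eigenvalues at most $1+p/\rho^2$. By Step 1, the other block is the identity plus a positive semidefinite matrix of trace at most $p/4$. Hence
$$2^p\le(1+p/\rho^2)^{2kL^2}e^{p/4}.$$
Put $\kappa=5kL^2$. Taking logarithms and using $\ln x\le x$,
$$p\le\kappa\ln\frac{2p}{\rho^2}=\kappa\ln\frac{p}{2\kappa}+\kappa\ln\frac{4\kappa}{\rho^2}\le\frac p2+\kappa\ln\frac{4\kappa}{\rho^2}.$$
Therefore $p\le10kL^2\ln(20kL^2/\rho^2)$.

*Step 3: few sets can be uncovered.* Label each uncovered set with a position $t$ and a side, prefix or suffix, at which Definition 1 fails. There are $2(n+1)$ labels. A vector that is not explained by a list is not explained by any sublist. So Step 2 applies to the sets with a given label, and summing over the labels gives $Q(\rho)$. ∎

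### A.2 Proof of Lemma 2

By (1), if $\hat F$ is replaced by $F$, the expression inside the absolute value in (2) equals $\langle z_t,\phi_T\rangle$. When $\|\alpha_{t-1}\|_1,\|\alpha_t\|_1\le b$, this replacement changes it by at most $2\rho$. This proves part 2.

For part 1, the library is nonempty, because the empty list does not explain the unit vector $\phi_\emptyset$. Take $\alpha_0=e_1$. For $t\ge1$ let $\alpha_t$ be the coefficients that explain $\phi_{A_{\le t}}$. Then $\|\alpha_t\|_1\le\sqrt h\le b$ and
$$z_t=(\psi_{t-1}-\phi_{A_{\le t-1}})\,\phi_{A\cap\{t\}}-(\psi_t-\phi_{A_{\le t}}).$$
Since $0\le\phi_{A\cap\{t\}}\le1$, we get $\|z_t\|\le2\rho$. Thus $|\langle z_t,\phi_T\rangle|\le2\rho$, and (2) holds.

For part 3, the identity $\phi_{A_{>t-1}}=\phi_{A\cap\{t\}}\phi_{A_{>t}}$ gives
$$\langle z_t,\phi_{A_{>t}}\rangle=\langle\psi_{t-1},\phi_{A_{>t-1}}\rangle-\langle\psi_t,\phi_{A_{>t}}\rangle .$$
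The constraint on $\alpha_0$ forces $\psi_0=1$. Summing over $t$,
$$\sum_{t=1}^n\langle z_t,\phi_{A_{>t}}\rangle=F(A)-\sum_r\alpha_{n,r}F(B^r).$$
The last sum is within $\rho$ of the value of the solution. ∎

### A.3 Proof of Theorem 1

We begin with two observations that apply to both algorithms.

First, the $n$ tables have at most $n(4nm^2+m)\le5n^2m^2$ entries in total. By Hoeffding's inequality, each entry is inaccurate with probability at most $\delta/(10n^2m^2)$, conditionally on everything that precedes its queries. So all the tables are accurate with probability at least $1-\delta/2$, even if the libraries grow adaptively.

Second, suppose that $|\hat p_i-P(i\mid S)|\le\epsilon/n$ for all $i\in S$. Then the returned vector is within $2\epsilon$ of $P(\cdot\mid S)$ in $\ell_1$, so it is $\epsilon$-accurate.

*Covered sets are predicted well.* Suppose that the table of $i$ is accurate and that its library covers $A$. By Lemma 2, $\mathrm{LP}(A)$ is feasible. Take any solution, and note that $\|z_t\|\le2b$. Let $\beta$ be the coefficients that explain $\phi_{A_{>t}}$, so $\|\beta\|_1\le b$. Then
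$$|\langle z_t,\phi_{A_{>t}}\rangle|\le\sum_r|\beta_r|\,|\langle z_t,\phi_{B^r_{>t}}\rangle|+\rho\|z_t\|\le6b\rho+2b\rho .$$
The value is therefore within $\rho+8nb\rho\le\epsilon/n$ of $F(A)$. Hence, with accurate tables, SSP is $\epsilon$-accurate on $S$ whenever the library of each $i\in S$ covers $S\setminus\{i\}$.

*Part 1.* Since $Q(\rho)=O(nk\log^3(nkm/\epsilon))$, the algorithm chooses $m=\tilde O(n^2k/\epsilon)$. Each entry uses $\tilde O(n^4m^2/\epsilon^2)$ queries. The total is $\tilde O(n^6m^4/\epsilon^2)=\tilde O(n^{14}k^4/\epsilon^6)$. A prediction solves at most $n+1$ linear programs with rational data of polynomial size.

*Part 2.* Fix $i$. Let $\pi_r$ be the probability, over $S\sim\mathcal D$, that $B^1,\dots,B^r$ do not cover $S\setminus\{i\}$. Let $Z_r$ indicate that $B^r$ is not covered by its predecessors. Then
$$\mathbb E[2^{-Z_r}\mid B^1,\dots,B^{r-1}]=1-\pi_{r-1}/2\le e^{-\pi_{r-1}/2},$$
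so $\mathbb E\prod_{r=1}^m2^{-Z_r}e^{\pi_{r-1}/2}\le1$.

We have $\sum_rZ_r\le Q(\rho)$ by Lemma 1, and $\pi_{r-1}\ge\pi_m$. Hence $\mathbb E\,e^{m\pi_m/2}\le2^{Q(\rho)}$, and
$$\Pr[\pi_m>\epsilon/n]\le2^{Q(\rho)}e^{-m\epsilon/(2n)}\le\delta/(2n).$$
With probability at least $1-\delta$, all the tables are accurate and $\pi_m\le\epsilon/n$ for every $i$. The slates that some library fails to cover then have mass at most $\epsilon$.

*Part 3.* With accurate tables, each inaccurate prediction adds to some library a set that it did not cover. By Lemma 1 this happens at most $Q(\rho)$ times for each library. So there are at most $nQ(\rho)\le m$ inaccurate predictions, and no library exceeds $m$ sets. ∎

### A.4 Proof of Theorem 2

Here $m=\tilde O(nk)$, and each entry uses $\tilde O(n^8m^2/\epsilon^4)$ queries. There are at most $5n^2m^2$ entries, which gives the query bound. Each slate requires at most $2n+1$ linear programs of polynomial size. From now on assume that all the tables are accurate.

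If $\mathrm{LP}(A)$ is infeasible, then the library does not cover $A$, by Lemma 2. By Lemma 1 this occurs at most $Q(\rho)\le m$ times for each item, so DLC does not halt. Once $A$ has been added it is covered, and $\mathrm{LP}(A)$ is feasible.

Now take any set $A$, covered or not, and any solution of $\mathrm{LP}(A)$. By its definition, $z_t=\sum_{C\in\mathcal R_t}\gamma_C\phi_C$ with $\sum_C|\gamma_C|\le2b$. Every $C\in\mathcal R_t$ is a test, so part 2 of Lemma 2 gives
$$\|z_t\|^2=\sum_C\gamma_C\langle z_t,\phi_C\rangle\le12b\rho=\frac{3\epsilon^2}{4n^4}.$$
By part 3 of Lemma 2 and the Cauchy–Schwarz inequality, the error of the value is at most
$$\rho+n\cdot\frac{\sqrt3\,\epsilon}{2n^2}\le\Big(\frac1{16}+\frac{\sqrt3}2\Big)\frac\epsilon n\le\frac\epsilon n .$$
This proves part 1.

There are at most $nQ(\rho)$ additions in total, so one of the first $nQ(\rho)+1$ passes makes none. In that pass every program is feasible for the final tables. The bound above therefore applies to every slate, which proves part 2. ∎

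### A.5 Proof of Lemma 3

The main step is an inequality in two variables.

**Lemma 4.** *Let $g(a,b)=h_1(a)+h_2(b)+f_0(a+b)+a\,f_1(a+b)$, where $h_1,h_2,f_0,f_1$ are real polynomials and $g$ has degree at most $N$. Let $D=\{(a,b):|a|+|b|\le1\}$. Suppose that $g\ge-M$ on $D$, and that $|g|\le M$ at the points of $D$ with $ab=0$. Then $|g|\le42N^{16}M$ on $D$.*

*Proof.* Let $G=\max_D|g|$, and put
$$\ell=\frac1{2N^2},\qquad\theta=\frac1{3N^{10}},\qquad Z=\frac{4M}\theta+\theta N^4G .$$
Subscripts on $g$ denote partial derivatives.

We first bound the derivative across an axis. For $|a|\le1-\ell$ the segment $\{a\}\times[-\ell,\ell]$ lies in $D$. Two applications of Markov's inequality give $|g_{bb}|\le N^4G/\ell^2$ on this segment. By Taylor's theorem, for both signs,
$$-M\le g(a,\pm\theta\ell)\le M\pm\theta\ell\,g_b(a,0)+\tfrac12\theta^2N^4G .$$
Hence the polynomial $p(a)=g_b(a,0)$ satisfies $|p(a)|\le N^2Z$ for $|a|\le1-\ell$.

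Let $\|p\|$ be the maximum of $|p|$ on $[-1,1]$. Markov's inequality gives $\|p\|\le N^2Z+\ell N^2\|p\|$, so $\|p\|\le2N^2Z$. Applying it once more, $X(s)=g_{ab}(s,0)=p'(s)$ satisfies $|X|\le2N^4Z$ on $[-1,1]$. The same argument with the variables exchanged gives the same bound for $Y(s)=g_{ab}(0,s)$.

We now use the form of $g$. With $s=a+b$,
$$g_{ab}(a,b)=f_0''(s)+f_1'(s)+a f_1''(s)=Y(s)+af_1''(s).$$
In particular $X(s)-Y(s)=sf_1''(s)$. The polynomial $X-Y$ vanishes at 0, and its derivative is at most $4N^6Z$ in absolute value on $[-1,1]$. So $|f_1''|\le4N^6Z$ there, and $|g_{ab}|\le6N^6Z$ on $D$.

Finally, for $(a,b)\in D$,
$$g(a,b)=g(a,0)+g(0,b)-g(0,0)+\int_0^a\!\!\int_0^bg_{ab}.$$
The rectangle of integration lies in $D$ and has area at most $1/4$. Therefore
$$G\le3M+\tfrac32N^6Z=3M+18N^{16}M+\tfrac12G,$$
which gives $G\le42N^{16}M$. ∎

*Proof of Lemma 3.* For $g\in\mathcal G$ let
$$M(g)=\max\Big\{\max_K(-g),\ \max_{K_1}g\Big\}.$$
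Then $g\ge-M(g)$ on $K$ and $|g|\le M(g)$ on $K_1$. We claim that $|g|\le(42N^{16})^{r-1}M(g)$ on $K_r$ for every $r\ge1$.

Assume the claim for $r$, and let $x\in K$ have exactly $r+1$ nonzero coordinates. Choose two of them, $x_l$ and $x_{l'}$, and let $\sigma=|x_l|+|x_{l'}|$. Replace them by $\sigma a$ and $\sigma b$, with $(a,b)\in D$, and keep the other coordinates fixed. The resulting points lie in $K$ and include $x$. Those with $ab=0$ lie in $K_r$.

On this slice each generator of $\mathcal G$ has the form required by Lemma 4. If its set $T$ misses $l$ or $l'$, the generator depends on at most one of $a,b$. Otherwise it is a polynomial in $a+b$ multiplied by $1$, by $a$, or by $b=(a+b)-a$. Lemma 4 now proves the claim for $r+1$.

Let $\Lambda(g)=\partial_1\cdots\partial_dg(0)$. Apply Markov's inequality once in each coordinate on the cube $[-1/d,1/d]^d\subseteq K$. Together with the claim for $r=d$, this gives
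$$|\Lambda(g)|\le(dN^2)^d\max_K|g|\le R\,M(g).$$
Applying this to $-g$, we obtain
$$\frac{\Lambda(g)}R\le\max\Big\{\max_{x\in K}g(x),\ \max_{y\in K_1}\big(-g(y)\big)\Big\}\qquad\text{for all }g\in\mathcal G.\tag{3}$$

Let $E$ be the compact set of linear functionals on $\mathcal G$ consisting of $g\mapsto g(x)$ for $x\in K$ and $g\mapsto-g(y)$ for $y\in K_1$. By (3), no hyperplane strictly separates $\Lambda/R$ from $E$. So $\Lambda/R$ lies in the convex hull of $E$.

By Carathéodory's theorem it is a convex combination of at most $\dim\mathcal G+1\le d2^{d-1}N+2\le d2^dN$ elements of $E$. This gives the stated identity with $\sum\mu_j+\sum\nu_j=1$. Taking $g=1$ shows that $\sum\mu_j=\sum\nu_j$. ∎

### A.6 Proof of Theorem 3

Apply Lemma 3 with
$$d=\Big\lfloor\frac{\log n}{40\log\log n}\Big\rfloor,\qquad N=\lceil\log^2n\rceil .$$
For large $n$ we have $2\le d<N$, $d2^dN=n^{o(1)}$, and
$$11^dR=(462\,dN^{18})^d\le(\log n)^{38d}\le n^{0.95}.\tag{4}$$

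*The reference mixture.* Write $y^j=v_je_{l_j}$, with $|v_j|\le1$ and $l_j\in[d]$. Let $\mathbf 1$ be the all-ones vector in $\mathbb R^n$. The mixture $P_0$ has one component for each $j$ and each $l\in[n]$. That component has weight vector $\mathbf 1+\frac12v_je_l$ and mixing weight $2\nu_j/n$. These mixing weights sum to one. The mixture is invariant under permutations of the items, so $P_0(i\mid S)=1/|S|$.

*The hidden mixtures.* Let $J\subseteq[n]$ have $d$ elements, and identify it with $[d]$ in increasing order. For $x\in K$ let $w^x$ equal $1+x_l/2$ at $l\in J$ and 1 elsewhere. We obtain $P_J$ from $P_0$ in two steps.

1. For each $j$, delete the component indexed by $(j,l_j)$. Its weight vector is $w^{y^j}$.
2. For each $j$, insert the component $w^{x^j}$ with mixing weight $2\mu_j/n$.

The total mass is unchanged. Both $P_0$ and $P_J$ have at most $nd2^dN=n^{1+o(1)}\le k$ components, and all their item weights lie in $[\frac12,\frac32]$.

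*The effect on one slate.* Let $|S|=s$ and $T=S\cap J$. For $i\in S$ put $\xi_i=x_i$ if $i\in J$, and $\xi_i=0$ otherwise. The logit $w^x$ chooses $i$ with probability
$$f_i(x)=\frac{1+\xi_i/2}{s+x(T)/2}.$$
By construction,
$$P_J(i\mid S)-P_0(i\mid S)=\frac2n\Big(\sum_j\mu_jf_i(x^j)-\sum_j\nu_jf_i(y^j)\Big).$$
We approximate $f_i$ by
$$g_i(x)=\frac{1+\xi_i/2}{s}\sum_{c=0}^{N-1}\Big(-\frac{x(T)}{2s}\Big)^c .$$
This polynomial belongs to $\mathcal G$, because $i\in J$ implies $i\in T$. We have $f_i-g_i=f_i\cdot(-x(T)/(2s))^N$, so $\sum_{i\in S}|f_i-g_i|\le2^{-N}$ on $K$.

Let $\Delta_J(S)$ be the TV distance between $P_J(\cdot\mid S)$ and $P_0(\cdot\mid S)$. Lemma 3 gives
$$\Big|\Delta_J(S)-\frac1{nR}\sum_{i\in S}|\Lambda(g_i)|\Big|\le2^{-N}.$$

If $J\not\subseteq S$, then $g_i$ does not depend on one of the coordinates, and $\Lambda(g_i)=0$. If $J\subseteq S$, we read off the coefficient of $x_1\cdots x_d$:
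$$\Lambda(g_i)=\frac{(-1)^d}{s(2s)^d}\times\begin{cases}d!&\text{if }i\notin J,\\ (d-1)!\,(d-s)&\text{if }i\in J.\end{cases}$$
Therefore
$$\Big|\Delta_J(S)-\mathbb I[J\subseteq S]\cdot\frac2{nR}\cdot\frac{s-d}s\cdot\frac{d!}{(2s)^d}\Big|\le2^{-N}.\tag{5}$$

*Some slate separates the mixtures.* Take $S\supset J$ with $s=d+1$. We use $d!\ge(d+1)^de^{-d}$, $d+1\le2^d$ and $4e<11$. By (4) and (5), for large $n$,
$$\Delta_J(S)\ge\frac{2}{n\,11^dR}-2^{-N}\ge2n^{-1.95}-n^{-\log n}>2\epsilon .$$
So no predictor is $\epsilon$-accurate on every slate for both $P_0$ and $P_J$.

*No fixed slate separates them for a random $J$.* Let $J$ be a uniformly random set of $d$ items. For any slate of size $s$ we have $\Pr[J\subseteq S]\le(s/n)^d$. By (5),
$$\mathbb E_J\,\Delta_J(S)\le\Big(\frac sn\Big)^d\frac{d!}{(2s)^d}+2^{-N}\le\Big(\frac d{2n}\Big)^d+n^{-d}\le\Big(\frac dn\Big)^d.\tag{6}$$

*Conclusion.* Run the learner on $P_0$ and on $P_J$ with the same internal randomness. Couple the answers optimally for as long as the two runs agree. Let $S_1,S_2,\dots$ be the queries of the run on $P_0$. Their distribution does not depend on $J$. By (6), the probability that the runs ever differ, averaged over $J$, is at most
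$$\mathbb E\sum_r\Delta_J(S_r)\le q\,(d/n)^d .$$

Consider the event that the output is $\epsilon$-accurate for $P_0$ on every slate. It has probability at least $2/3$ under $P_0$, and at most $1/3$ under each $P_J$. Hence $q(d/n)^d\ge1/3$. For large $n$ this gives
$$q\ge\frac13\Big(\frac nd\Big)^d\ge n^{\log n/(50\log\log n)} .\qquad∎$$
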